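# The Value of Noise in Autoregressive Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an Autoregressive Bandit (ARB), the reward follows an autoregressive process of order $k$ whose coefficients are selected by the learner's action. The noise has mean zero and does not depend on the action, yet it can lift the optimal long-run reward above that of every constant action. We ask how large this *noise premium* can be. For $n$ actions and any noise law with finite variance $\sigma^2$, we show that its supremum equals the value of discounted last-passage percolation in dimension $n$. For two actions, we bound every instance by an exactly solvable particle system. With exponential noise and stability index $\Gamma$, the largest premium is $\frac{\sigma}{1-\Gamma}\big(1-\Theta(\frac1k+(1-\Gamma)^{2/3})\big)$. With any subgaussian noise and a gap $\Delta$ between the two actions, it is asymptotic to $(1-\frac1k)\frac{\sigma^2}{(1-\Gamma)\Delta}$ as $\Gamma\to1$ and then $\Delta\to\infty$.

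## 1 INTRODUCTION

In a stochastic bandit, noise makes learning harder but leaves the optimal reward unchanged. The Autoregressive Bandits of Bacchiocchi et al. (2024) behave differently. Without noise, a constant action is optimal in the long run. With noise, the learner can choose the action that builds on favorable past shocks and skips the unfavorable ones. In their Table 2, this raises the cumulative reward from 20067 to 29428.

That paper demonstrates the effect by simulation, and we know of no work that asks how large it can be. The answer matters for the choice of benchmark. It is the amount per round that a guarantee against the best constant action leaves unaccounted for. It is also the long-run value of feedback, since under a fixed action sequence the expected rewards obey the noiseless recursion.

**Original Contribution** We define the noise premium (Section 2) and identify its supremum exactly, for every number of actions and every noise law (Section 3). For two actions, we construct a certificate that applies to arbitrary coefficient vectors. It yields a sharp product inequality, the joint dependence on the order and the stability index, and a constant $1-1/k$ that does not depend on the noise law (Section 4). Finally, we solve a version of the original experiment in closed form (Section 5). All proofs are in Appendix A.

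## 2 PROBLEM FORMULATION

We recall the model (Section 2.1) and then define the quantity under study (Section 2.2).

### 2.1 Setting

At round $t$, the learner plays $a_t\in\{1,\dots,n\}$ and receives
$$x_t=\gamma_0(a_t)+(A_{a_t}x)_t+\xi_t,\qquad (A_ax)_t:=\sum_{i=1}^k\gamma_i(a)x_{t-i}.$$

**Assumptions** The coefficients $\gamma_1(a),\dots,\gamma_k(a)$ are non-negative, and their sum $\Gamma_a$ is at most $\Gamma\in(0,1)$. The noise is i.i.d., with mean zero and variance $\sigma^2\in(0,\infty)$. We write $\varepsilon=1-\Gamma$ and $\varepsilon_a=1-\Gamma_a$.

**Steady States and Gaps** Always playing $a$ gives the long-run mean reward $s_a=\gamma_0(a)/\varepsilon_a$. Let $s^+=\max_as_a$. The *gap* $\Delta_a=\varepsilon_a(s^+-s_a)$ is the immediate loss from playing $a$ when all past rewards equal $s^+$.

### 2.2 Noise Premium

The myopic policy is optimal (Bacchiocchi et al., 2024, Theorem 1), so the optimal rewards satisfy
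$$x_t=\max_a\{\gamma_0(a)+(A_ax)_t\}+\xi_t.\tag{1}$$
Their mean converges to a limit $g\ge s^+$ that does not depend on the initial rewards. The *noise premium* is $P:=g-s^+$. Over $T$ rounds, the optimal policy earns $PT+O(1)$ more than the best constant action.

Shifting all rewards by a constant changes the intercepts but preserves $P$ and the gaps. The sign of the intercepts is therefore immaterial, and we normalize $s^+=0$. Then $\gamma_0(a)=-\Delta_a$ and $P=g$.

For a fixed noise law, let $\mathcal P_{n,k}(\Gamma)$ be the supremum of $P$ over instances with $n$ actions and order $k$. Here $k=\infty$ allows every finite order. Let $\mathcal P_{2,k}(\Gamma,\Delta)$ be the supremum with gaps $(\Delta_1,\Delta_2)=(0,\Delta)$. Since $P$ is non-increasing in the gaps, $\mathcal P_{2,k}(\Gamma)=\mathcal P_{2,k}(\Gamma,0)$.

## 3 THE LARGEST PREMIUM

In this section, we answer the question when the order is unrestricted. An action sequence $(a_j)_{j\ge0}$ defines a path in $\mathbb N_0^n$: set $m^0=0$, and obtain $m^{j+1}$ by increasing coordinate $a_j$ of $m^j$ by one. Let $\omega(m)$, $m\in\mathbb N_0^n$, be independent copies of the noise.

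**Theorem 1 (Largest Premium).** *Fix $(\Gamma_a,\Delta_a)_{a\le n}$ and let $q(m)=\prod_a\Gamma_a^{m_a}$. The supremum of $P$ over all instances with these values equals*
$$\mathbb E\sup_{(a_j)}\sum_{j\ge0}q(m^j)\big(\omega(m^j)-\Delta_{a_j}\big).\tag{2}$$
*In particular, $\mathcal P_{n,\infty}(\Gamma)=\mathbb E\sup_{(a_j)}\sum_{j\ge0}\Gamma^j\omega(m^j)$.*

Expression (2) is a discounted last-passage value. A lattice appears rather than a tree because lags commute: going back by $i$ and then $i'$ rounds reaches the same shock as going back by $i'$ and then $i$. The supremum is approached by actions that each use a single lag.

**Corollary 2 (Gaussian Noise).** *Let $v_1=0$ and $v_{r+1}=\mathbb E\max\{\mathcal N(0,1),v_r\}$. Under Gaussian noise,*
$$v_{\min\{n,k\}}\ \le\ \frac{1-\Gamma}{\sigma\Gamma}\,\mathcal P_{n,k}(\Gamma)\ \le\ \sqrt{2\log\min\{n,k+1\}}.$$
*Moreover, $v_2>0$ and $v_r\sim\sqrt{2\log r}$.*

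For $n,k\ge2$, the largest premium thus has order $\sigma\Gamma\sqrt{\log\min\{n,k\}}/(1-\Gamma)$. The two bounds have the same leading constant when $n$ and $k$ are large. With few actions, a finer argument is needed.

## 4 PREMIUM ANALYSIS FOR TWO ACTIONS

We now take $n=2$. We construct a certificate (Section 4.1), derive sharp bounds from it (Section 4.2), and transfer one of them to general noise (Section 4.3). In Sections 4.1 and 4.2, the noise is *exponential*: $\xi_t=\sigma(e_t-1)$ with $e_t\sim\mathrm{Exp}(1)$.

### 4.1 A Certificate for Arbitrary Coefficients

Take $\sigma=1$. On sequences that vanish for $t\le0$, restricted to $M$ rounds, $A_1$ and $A_2$ are commuting lower triangular matrices. They satisfy
$$\delta(A_a):=M-\mathbf 1^{\top}A_a\mathbf 1\le\varepsilon_aM+\sum_ii\,\gamma_i(a).\tag{3}$$
Call $(b_1,b_2)$ *feasible* if there is a random vector $h$, a function of the noise, such that
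$$\mathbb Eh=0\qquad\text{and}\qquad h\ge A_ah+\xi-b_a\mathbf 1\quad\text{for }a=1,2.$$
Such an $h$ dominates the solution of (1) with intercepts $-b_a$ started from zero. It therefore certifies that paying $b_a$ for each play of $a$ removes the whole gain from the noise.

For $\mu=(\mu_1,\mu_2)\in[1,\infty)^2$ and $D\in\mathbb R$, let $Z_1$ have density proportional to
$$z^{\mu_1-1}(z+D)^{\mu_2-1}e^{-z},\qquad z>\max\{0,-D\}.$$
Set $Z_2=Z_1+D$ and $b_a(\mu,D)=\mathbb EZ_a/\mu_a-1$.

**Lemma 3 (Certificate).** *Let $A_1,A_2$ be any commuting, non-negative, strictly lower triangular $M\times M$ matrices whose row and column sums are at most one.*

*(i) The pair $(b,1/b)$ is feasible for every $b>0$.*

*(ii) If $\mu_1\ge\delta(A_2)$ and $\mu_2\ge\delta(A_1)$, then $(b_1(\mu,D),b_2(\mu,D))$ is feasible for every $D$.*

The proof treats the residuals $x-A_ax$ as masses that are passed to later rounds in fixed proportions. Replacing these proportions by Dirichlet variables makes the system exactly solvable. Averaging over the added randomness then gives $h$.

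**Lemma 4 (Certified Pairs).** *The functions $b_a(\mu,D)$ are continuous and non-negative, and*
$$b_1b_2=1-\frac{\operatorname{Var}(Z_1)}{\mu_1\mu_2},\qquad b_a(\mu,0)=\frac{\mu_1+\mu_2-1}{\mu_a}-1.$$
*For integers $\mu_1,\mu_2$, we have $\min\{\mu_1,\mu_2\}\le\operatorname{Var}(Z_1)\le\mu_1+\mu_2-1$. Furthermore, as $D\to+\infty$, $\operatorname{Var}(Z_1)\to\mu_1$, $b_1\to0$ and $b_2\to\infty$. The same holds with the indices exchanged as $D\to-\infty$.*

### 4.2 Sharp Bounds

Part (i) of Lemma 3 gives a bound that holds at every order.

**Theorem 5 (Product Inequality).** *Every two-action instance satisfies*
$$(g-s_1)(g-s_2)\le\frac{\sigma^2}{(1-\Gamma_1)(1-\Gamma_2)}.$$

It follows that $(1-\Gamma)P\le\sqrt{\sigma^2+\Delta^2/4}-\Delta/2$. At $\Delta=0$ this gives $P\le\sigma/(1-\Gamma)$, whereas a Chernoff and union bound over action sequences gives the constant $1.678\ldots$ in place of $1$. Because $x_t$ is convex in the noise, the inequality extends to every law that is smaller in the convex order, such as the uniform law on $[-\sigma,\sigma]$.

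Part (ii) takes the mean lags into account.

**Theorem 6 (Mean-Lag Bound).** *Fix $k$, $\Delta\ge0$ and positive integers $\mu_1,\mu_2$. Choose $D$ with $b_2-b_1=\Delta/\sigma$, which is possible by Lemma 4. Consider instances with gaps $(0,\Delta)$ and let $\Gamma\to1$.*

*(i) Uniformly over instances with $\sum_ii\gamma_i(2)\le\mu_1$ and $\sum_ii\gamma_i(1)\le\mu_2$, we have $(1-\Gamma)P\le\sigma b_1+o(1)$.*

*(ii) Suppose that action $a$ has the single coefficient $\Gamma$ at lag $\ell_a$, where $\ell_1=\mu_2$ and $\ell_2=\mu_1$ are coprime. Then $(1-\Gamma)P\to\sigma b_1$.*

For coprime mean lags, spreading an action over several lags therefore cannot help in this limit. The next result holds uniformly in both parameters.

**Theorem 7 (Order and Stability).** *There are absolute constants $c,C>0$ such that, for all $2\le k\le\infty$ and $\Gamma\in(0,1)$,*
$$c\Big(\frac1k+(1-\Gamma)^{2/3}\Big)\le1-\frac{1-\Gamma}{\sigma}\,\mathcal P_{2,k}(\Gamma)\le C\Big(\frac1k+(1-\Gamma)^{2/3}\Big).$$
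*For fixed $k$, every limit point of $(1-\Gamma)\mathcal P_{2,k}(\Gamma)/\sigma$ as $\Gamma\to1$ lies in $[\sqrt{1-2/k},\ 1-1/k]$.*

The constant in Theorem 5 is thus the best possible. The limiting fraction of it lost to finite memory is $1/k+O(1/k^2)$. Memory stops being the dominant constraint at $k\asymp(1-\Gamma)^{-2/3}$, the transversal scale of the Kardar–Parisi–Zhang (KPZ) class.

### 4.3 General Noise

Exponential noise is not subgaussian. However, when the gap is large compared with a single shock, only the variance of the noise matters.

**Lemma 8 (Change of Noise).** *Let $\xi,\xi'$ be centered laws with unit variance and finite moment generating functions near zero. There is a constant $C$, depending only on these laws, with the following property. For any two coefficient vectors, $0<\eta\le\Delta$ and $0<\beta\le1/C$, the premiums at the indicated gaps satisfy*
$$\varepsilon P_{\xi}(\Delta)\le\varepsilon P_{\xi'}(\Delta-\eta)+C\beta^2+e^{-\beta\eta}/\beta .$$

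**Theorem 9 (Universal Constant).** *Suppose that the noise has a finite moment generating function near zero, as every subgaussian law does. Then, for $2\le k\le\infty$,*
$$\lim_{\Delta\to\infty}\ \limsup_{\Gamma\to1}\ \left|\frac{(1-\Gamma)\Delta}{\sigma^2}\,\mathcal P_{2,k}(\Gamma,\Delta)-\Big(1-\frac1k\Big)\right|=0.$$

The extremal instance explains why the premium decays only like $1/\Delta$. The better action has lag $k$ and runs $k$ interleaved processes, which slowly drift apart. The worse action has lag $k-1$ and replaces one process by its neighbor at cost $\Delta$.

## 5 A WORKED EXAMPLE

The experiment of Bacchiocchi et al. (2024) compares an action of lag two with an action of lag one, at nearly equal steady states. Consider its tied version, with coefficient $\Gamma$ and exponential noise. Here $\mu=(1,2)$ and $\mathbb EZ_1=(2+D)/(1+D)$ for $D\ge0$. The equation $b_1=b_2$ gives $D=\sqrt2$, so Theorem 6 yields
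$$(1-\Gamma)P\to(\sqrt2-1)\,\sigma .$$

This constant can be checked without the certificate. If $h_t=\max\{h_{t-1},h_{t-2}\}+e_t-c$, then $u_t=(h_{t-1}-h_t)_+$ satisfies $u_t=(c-e_t-u_{t-1})_+$. Its stationary law has mass $1/(1+c)$ at zero and density $1/(1+c)$ on $(0,c)$. The drift of $h$ is therefore $c^2/(2+2c)+1-c$, which vanishes at $c=\sqrt2=1+b_1$.

## 6 RELATED WORKS

**Bandits with Temporal Structure** Bacchiocchi et al. (2024) prove that the premium vanishes without noise. Their algorithm has sublinear regret under subgaussian noise, so it collects the premium without knowing the coefficients. Their bound on the rewards grows with the horizon and does not determine the premium's size. Arora et al. (2012) study policy regret against constant actions. Chen et al. (2023) consider autoregressive rewards that the learner does not control. Hwang et al. (2026) consider controlled latent dynamics with an open-loop benchmark.

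**Last-Passage Percolation** Recursions such as (1) have been studied on trees (Aldous and Bandyopadhyay, 2005). On the planar lattice with exponential weights, the curve $b_1b_2=1$ is the dual form of the limit shape of Rost (1981). Our certificate builds on the Burke property (Balázs et al., 2006) and on the use of stationary increments as correctors (Georgiou et al., 2017).

With two single lags and no discount, (1) is last-passage percolation on a cylinder. Invariant laws for this model and its relatives are known (Gordon and Newell, 1967; Casse, 2019; Corwin et al., 2024), as is its scaling limit (Aggarwal et al., 2026). Corrections of order $1/k$ were predicted by Krug and Meakin (1990), and Martin (2004) proved variance-only asymptotics near the edge of the planar shape. These works do not treat maxima of *averages* of past values, which an upper bound over all ARBs must cover, or the discount $\Gamma$.

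**Borrowed Techniques** Dirichlet splitting of gamma masses appears in the force-chain model of Coppersmith et al. (1996). Replacing a shared weight by independent copies is a classical percolation comparison (McDiarmid, 1981). Lemma 8 applies the Lindeberg method (Chatterjee, 2006) to a smoothed maximum.

## 7 CONCLUSIONS

We identified the largest noise premium of an ARB as a discounted last-passage value. For two actions, we determined its dependence on the order, the stability index and the gap. The exponent $2/3$ is proved only for exponential noise, and Theorem 9 is an iterated limit. For three or more actions, (2) is exact, but we have no closed form for it.

## A OMITTED PROOFS

Throughout, $\sigma=1$ and $s^+=0$. We first record some basic facts.

Suppose that $x$ and $y$ solve (1) for $t\ge1$, and that $x_t\le y_t+u$ for $-k<t\le0$, where $u\ge0$. Induction gives
$$x_t\le y_t+\Gamma^{\lceil t/k\rceil}u.\tag{4}$$
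Hence solutions started further and further in the past converge in $L^2$ to a stationary solution $X$. From every deterministic start, $\mathbb Ex_t\to g=\mathbb EX_0$ geometrically. Also, $x_t$ is $\Gamma^{\lceil(t-s)/k\rceil}$-Lipschitz in $\xi_s$, so the Efron–Stein inequality gives
$$\operatorname{Var}(x_t)\le t,\qquad\operatorname{Var}(X_0)\le1+k/\varepsilon.\tag{5}$$
We will also use summation by parts:
$$\sum_{j\ge0}\Gamma^ju_j=\varepsilon\sum_{N\ge1}\Gamma^{N-1}\sum_{j<N}u_j.\tag{6}$$

### Proof of Theorem 1

Let $F(\omega)$ denote the supremum in (2). Then
$$|F(\omega)-F(\omega')|\le\sum_mq(m)|\omega(m)-\omega'(m)|,\qquad\sum_mq(m)<\infty.\tag{7}$$

*Upper bound.* Independently of the noise, draw independent lags $L_{a,r}$ with $\mathbb P(L_{a,r}=i)=\gamma_i(a)/\Gamma_a$. If $\Gamma_a=0$, take $L_{a,r}=1$. Set $\tau(m)=-\sum_a\sum_{r\le m_a}L_{a,r}$.

Build a path by letting $a_j$ be the first maximizer in (1) for $X$ at round $\tau(m^j)$. The next lag of action $a_j$ has not yet been inspected. Given the noise and the lags used so far, it therefore has its original law, and
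$$\mathbb E\big[q(m^j)X_{\tau(m^j)}\big]=\mathbb E\big[q(m^j)(\xi_{\tau(m^j)}-\Delta_{a_j})+q(m^{j+1})X_{\tau(m^{j+1})}\big].$$
There are at most $(j+1)^n$ possible values of $m^j$. The left side is thus at most $(j+1)^n\Gamma^j\,\mathbb E|X_0|$ in absolute value, which tends to zero. Summing over $j$ gives $g\le\mathbb EF(\xi\circ\tau)$.

Now condition on the lags. Each level set $S$ of $\tau$ is finite, and a path visits it at most once because $\tau$ strictly decreases along paths. As a function of the weights on $S$,
$$F=\max\Big\{C_0,\ \max_{m\in S}\big(C_m+q(m)\omega(m)\big)\Big\},$$
where the $C$'s depend only on the other weights. So $\{F\le u\}$ is an intersection of events of the form $\{\omega(m)\le u_m\}$. Its probability is the minimum of their probabilities if the weights on $S$ coincide, and the product if they are independent. Making them independent therefore cannot decrease $\mathbb EF$. We do this for one level set at a time and pass to the limit by (7), obtaining $g\le\mathbb EF(\omega)$.

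*Lower bound.* Give action $a$ the single coefficient $\Gamma_a$ at lag $(N+1)^{a-1}$. Unrolling (1) gives $X_0=F(\xi\circ\tau)$, and $\tau$ is injective on $\{\|m\|_1\le N\}$. By (7), $g\to\mathbb EF(\omega)$ as $N\to\infty$.

*The last claim.* Expression (2) is largest at zero gaps, where $F$ is a convex function of the variables $q(m)\omega(m)$. For convex $f$ and centered $\omega$, the map $\theta\mapsto\mathbb Ef(\theta\omega)$ is convex and minimized at zero. It is therefore non-decreasing on $[0,\infty)$, so each $q(m)$ may be raised to $\Gamma^{\|m\|_1}$. ∎

### Proof of Corollary 2

Omit the root, whose weight has mean zero. There are $n^{N-1}$ paths with $N$ vertices, and their sums are Gaussian with variance $N-1$. The expected maximum is at most $(N-1)\sqrt{2\log n}$. Theorem 1 and (6) give $P\le\sqrt{2\log n}\,\Gamma/\varepsilon$. Moreover, $(A_ax)_t\le\Gamma\max\{0,x_{t-1},\dots,x_{t-k}\}$, so every instance is dominated by one with $k+1$ actions.

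For the lower bound, let $r=\min\{n,k\}$ and use the single lags $1,\dots,r$, with coefficient $\Gamma$ and zero gaps. Then $X_0\ge\sum_j\Gamma^j\xi_{t_j}$ for every backward path from $0$ with steps in $\{1,\dots,r\}$. From $t_j$, inspect $\xi_{t_j-1},\dots,\xi_{t_j-r}$ in order, and move to the round selected by the optimal stopping rule. No earlier noise has been inspected, so each step collects a shock of mean $v_r$. This gives $P\ge v_r\Gamma/\varepsilon$.

A threshold rule gives $v_r\ge u(1-\Phi(u)^{r-1})$ for $u>0$, where $\Phi$ is the normal distribution function. Together with $v_r\le\sqrt{2\log r}$, this proves the last sentence. ∎

### Proof of Lemma 3

Write $\bar a=3-a$ and fix $\rho_1,\rho_2>0$ with $\rho_1+\rho_2=1$. A *parcel* has a color $a\in\{1,2\}$, a deterministic shape $\alpha\ge0$ and a random mass. Under the law $\Pi$, the masses are independent gamma variables with shape $\alpha$ and rate $\rho_a$. Shape zero means mass zero.

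*The system.* Initially, a parcel of color $a$ and shape $1-(A_{\bar a}\mathbf 1)_t$ is addressed to each round $t\le M$. These shapes sum to $\delta(A_{\bar a})$. In case (ii), add an unaddressed parcel that brings the total shape of color $a$ to $\mu_a$. The initial masses are independent of $e=(e_t)$. At round $t$, perform three operations.

1. Merge the parcels of color $a$ addressed to $t$ into one parcel of mass $U_t^a$. Its shape is one.
2. Replace $U^a_t$ by $I^a_t=U^a_t-\min\{U^1_t,U^2_t\}+e_t$.
3. Split $I^a_t$ by an independent Dirichlet vector with parameters $(A_{\bar a})_{t't}$ for $t'>t$, and $1-\sum_{t'}(A_{\bar a})_{t't}$. These parameters are the new shapes. Piece $t'$ is addressed to round $t'$, and the last piece stays unaddressed.

Operations 1 and 3 preserve $\Pi$ by the standard properties of gamma variables. So does operation 2, because $\min\{U_t^1,U_t^2\}$ is $\mathrm{Exp}(1)$ and independent of $U_t^1-U_t^2$. In case (i), we start from $\Pi$ with $\rho_1=1/(1+b)$.

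*Conditioning.* The operations conserve the total shape of each color and the difference between the two total masses. Under $\Pi$, the totals are independent gamma variables, and they are independent of the Dirichlet proportions within each color. Conditioning the second total to exceed the first by $D$ gives the totals the law of $(Z_1,Z_2)$ and leaves the proportions unchanged. Call the resulting law $\Pi_D$.

Since the difference is conserved, $\Pi_D$ is preserved for almost every $D$. The operations are continuous and $\Pi_D$ is weakly continuous in $D$, so it is preserved for every $D$. In case (ii), we start from $\Pi_D$.

*Averaging.* In both cases, a parcel of color $a$ and shape $\alpha$ has mean $\alpha(1+b_a)$ at all times. Hence $f^a_t:=\mathbb E[I^a_t\mid e]-1-b_a$ has mean zero.

The initial masses are independent of $e$, and the Dirichlet vector used at round $s$ is independent of $(e,I_s^a)$. Therefore
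$$\mathbb E[U^a\mid e]-(1+b_a)\mathbf 1=A_{\bar a}f^a.$$
The identity $I^1-I^2=U^1-U^2$ now gives $(\mathrm{Id}-A_2)f^1=(\mathrm{Id}-A_1)f^2$.

Set $h=(\mathrm{Id}-A_1)^{-1}f^1$, so that $\mathbb Eh=0$. Because the matrices commute, $(\mathrm{Id}-A_a)h=f^a$ for both $a$. Finally, $I^a\ge e$ implies $f^a\ge\xi-b_a\mathbf 1$. ∎

### Proof of Lemma 4

The definition is symmetric under exchanging the indices and replacing $D$ by $-D$. Continuity follows from dominated convergence. The law of $Z_1$ is $\mathrm{Gamma}(\mu_1)$ reweighted by a non-decreasing function, so $b_1\ge0$. At $D=0$, it is $\mathrm{Gamma}(\mu_1+\mu_2-1)$.

Integrating the derivative of $z^{\mu_1}(z+D)^{\mu_2}e^{-z}$ gives $\mathbb E[Z_1Z_2]=\mu_1\mathbb EZ_2+\mu_2\mathbb EZ_1$. Since also $\mathbb E[Z_1Z_2]=\mathbb EZ_1\mathbb EZ_2+\operatorname{Var}(Z_1)$, the product formula follows.

Let $\mu_1,\mu_2$ be integers, $D\ge0$ and $\nu=\mu_1+\mu_2-1$. Expanding $(z+D)^{\mu_2-1}$ shows that $Z_1$ is $\mathrm{Gamma}(\nu-J)$ given a random index $J$ with
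$$p_i=\mathbb P(J=i)\propto\binom{\mu_2-1}{i}D^i(\nu-1-i)!,\qquad0\le i<\mu_2.$$
Thus $\operatorname{Var}(Z_1)=\nu-\mathbb EJ+\operatorname{Var}(J)\ge\mu_1$.

Next, $(i+1)p_{i+1}=r(i)p_i$, where $r(i)=D(\mu_2-1-i)/(\nu-1-i)$ for $i<\mu_2-1$ and $r(\mu_2-1)=0$. As $r$ is non-increasing,
$$\mathbb E[J(J-1)]=\mathbb E[Jr(J)]\le\mathbb EJ\;\mathbb Er(J)=(\mathbb EJ)^2.$$
So $\operatorname{Var}(J)\le\mathbb EJ$ and $\operatorname{Var}(Z_1)\le\nu$. As $D\to\infty$, $J\to\mu_2-1$ in probability, which gives the stated limits. ∎

### Proof of Theorem 5

Choose $\bar g>0$ such that the numbers $b_a=\varepsilon_a(\bar g-s_a)$ have product one. Start (1) from the constant $\bar g$. Then $y=x-\bar g$ vanishes for $t\le0$ and satisfies $y_t=\max_a\{(A_ay)_t-b_a\}+\xi_t$. By induction, $y\le h$ for the certificate of Lemma 3(i). Hence $\mathbb Ex_M\le\bar g$ for every $M$, and $0\le g\le\bar g$. The claim follows because $(u-s_1)(u-s_2)$ is increasing for $u\ge0$. ∎

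### An Exact Solution for Single Lags

The lower bounds in Theorems 6 and 7 use the following construction. Let $\ell_1,\ell_2$ be coprime, $L=\ell_1+\ell_2$ and $\mu=(\ell_2,\ell_1)$. Run the parcel system for all $t\ge1$, with $A_a$ the shift by $\ell_a$. No splitting occurs, and $U^a_t=I^a_{t-\ell_{\bar a}}$, where non-positive indices label the initial parcels. For each $r\ge0$, the parcels $I^a_t$ with $r-\ell_{\bar a}<t\le r$ have law $\Pi_D$.

We claim that there is a sequence $(h_t)_{t>-L}$ with $h_0=0$ and
$$h_t-h_{t-\ell_a}=I^a_t-1-b_a\qquad\text{for }t>-\ell_{\bar a},\ a=1,2.\tag{8}$$
On $(-L,0]$, these constraints link the points along the rotation by $\ell_1$ modulo $L$, which is a single cycle. Their signed sum is $(Z_1-\mathbb EZ_1)-(Z_2-\mathbb EZ_2)=0$, so they are consistent. For $t\ge1$, the two prescriptions for $h_t-h_{t-L}$ agree because $I^1_t+I^2_{t-\ell_1}=I^2_t+I^1_{t-\ell_2}$. This proves the claim.

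The increments in (8) are centered and $\min_aI_t^a=e_t$. Therefore
$$\mathbb Eh_t=0,\qquad h_t=\max_a\{h_{t-\ell_a}-b_a\}+\xi_t\quad(t\ge1).\tag{9}$$
The *backward path* from $T$ is $t_0=T$, $t_{j+1}=t_j-\ell_{a_j}$, where $a_j$ attains the maximum in (9) at round $t_j$.

### Proof of Theorem 6

(i) If $\max_a\varepsilon_a\ge\varepsilon^{3/4}$, Theorem 5 gives $\varepsilon g\le\varepsilon^{1/8}$, which suffices. Otherwise, let
$$M=k\lceil\varepsilon^{-1/2}\rceil,\qquad\mu_a'=\mu_a+\varepsilon^{3/4}M,\qquad b'_a=b_a(\mu',D).$$
Then $b_a'\to b_a$, and $(b_1',b_2')$ is feasible by (3) and Lemma 3(ii).

Start (1) from $\bar g=\max\{b_1',b_2'-\Delta\}/\varepsilon\ge0$. Since $\varepsilon_a\bar g+\Delta_a\ge b'_a$, the argument for Theorem 5 gives $\mathbb Ex_t\le\bar g$ for $t\le M$. By (5),
$$\mathbb E\max_{M-k<t\le M}(x_t-\bar g)_+\le\sqrt{kM}.$$
Let $R=\mathbb E\max_{-k<t\le0}(X_t-\bar g)_+$. Stationarity and (4) give $R\le\sqrt{kM}+\Gamma^{M/k}R$, so $R=O_k(\varepsilon^{-3/4})$. Thus $\varepsilon g\le\varepsilon(\bar g+R)=b_1+o(1)$.

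(ii) By (i), we only need a lower bound, and we may assume $b_1>\varepsilon g$. For both actions, $X_t\ge\Gamma X_{t-\ell_a}-\Delta_a+\xi_t$ and $b_a=b_1+\Delta_a$. Along the backward path, (9) therefore gives
$$(X-h)_{t_j}\ge(X-h)_{t_{j+1}}+b_1-\varepsilon X_{t_{j+1}}.$$
The path needs at least $T/k$ steps to reach $(-k,0]$, so
$$(X-h)_T\ge\min_{-\max_a\ell_a<t\le0}(X-h)_t+(b_1-\varepsilon g)\frac Tk-\varepsilon\sum_{-k<t\le T}|X_t-g|.$$
Take expectations, divide by $T$ and let $T\to\infty$. By (5), $b_1-\varepsilon g\le k\varepsilon\sqrt{1+k/\varepsilon}$, which tends to zero. ∎

### Proof of Theorem 7

We may take both gaps to be zero.

*Step 1: limit points.* Theorem 6(i) with $\mu=(k,k)$ and $D=0$ gives the upper endpoint $1-1/k$. For the lags $(k,k-1)$, Theorem 6(ii) gives a limit $b_1=b_2$. By Lemma 4, $b_1^2\ge1-\frac{2k-2}{k(k-1)}=1-\frac2k$. The case $k=\infty$ follows from Steps 2 and 4.

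*Step 2: every instance loses $c\,\varepsilon^{2/3}$.* Let $G_N$ be the largest sum of i.i.d. $\mathrm{Exp}(1)$ weights along a path of $N$ vertices from the origin of $\mathbb N_0^2$. We use two published facts.

- $2G_N$ has the law of the largest eigenvalue of $W^\top W$, where $W$ is an $(N+1)\times N$ standard real Gaussian matrix (Baik and Rains, 2001; see FitzGerald and Warren, 2019, Equation 7).
- This eigenvalue, centered at $4N$ and divided by $2^{4/3}N^{1/3}$, converges with all moments to the GOE Tracy–Widom law (Ledoux and Rider, 2010, Equation 1.5 and the remark after Corollary 3). The mean of that law is $-1.2065\ldots$

Concatenating optimal paths shows that $j\mapsto\mathbb EG_{j+1}-1$ is superadditive, so $\mathbb EG_N\le2N-1$ for every $N$. Together, these statements give $\mathbb EG_N\le2N-cN^{1/3}$ for all $N\ge1$. By Theorem 1 and (6),
$$\mathcal P_{2,\infty}(\Gamma)\le\varepsilon\sum_{N\ge1}\Gamma^{N-1}(N-cN^{1/3})\le\varepsilon^{-1}-c'\varepsilon^{-1/3}.$$

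*Step 3: every instance of order $k$ loses $c/k$.* If $\max_a\varepsilon_a\ge4\varepsilon$, Theorem 5 gives $\varepsilon g\le1/2$. Otherwise, let $K=k\lceil1/\varepsilon\rceil$ and fix $T>K+k$.

On a window of $M\le K$ rounds, (3) gives $\delta(A_a)\le9k$. Let $h^M$ be the certificate of Lemma 3(ii) on rounds $T-M+1,\dots,T$, with $\mu=(9k,9k)$ and $D=0$. Extend it by zero to earlier rounds, and set
$$H=\frac1{2K}\sum_{M\le K}h^M,\qquad\phi_t=\frac12\Big(1-\frac{T-t}K\Big)_+.$$
For both $a$, we then have $((\mathrm{Id}-A_a)H)_t\ge\phi_t\big(\xi_t-1+\frac1{9k}\big)$.

Let $\Psi$ be the diagonal matrix with entries $\psi_t=1-\phi_t$. For $i\le k$, we have $\psi_{t-i}/\psi_t\le1+k/K\le1/\Gamma$. The commuting matrices $\Psi^{-1}A_a\Psi$ therefore satisfy the hypotheses of Lemma 3. Their certificate $h'$ for the pair $(1,1)$ obeys $((\mathrm{Id}-A_a)\Psi h')_t\ge\psi_t(\xi_t-1)$. Hence $h=H+\Psi h'$ has mean zero and
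$$h_t\ge(A_ah)_t+\xi_t-1+\phi_t/(9k).$$

Start (1) from the constant $1/\varepsilon$ and let $d=h-(x-1/\varepsilon)$, with $d_t=0$ for $t\le0$. Since $\varepsilon_a\ge\varepsilon$, the optimal actions $a_t$ satisfy
$$d_t\ge(A_{a_t}d)_t+\phi_t/(9k).$$
In particular, $d\ge0$. Unroll this inequality from $T$ to depth $J=\lfloor1/(8\varepsilon)\rfloor$. Every round reached has $T-t\le K/2$, so $\phi_t\ge1/4$. The total weight at each depth $j\le J$ is at least $1-4\varepsilon j\ge1/2$. Thus
$$d_T\ge\frac{J+1}{72k}\ge\frac1{576\,k\varepsilon}.$$
Taking expectations and letting $T\to\infty$ gives $\varepsilon g\le1-1/(576k)$.

*Step 4: a matching instance.* Let $\ell=\min\{k,\lceil\varepsilon^{-2/3}\rceil\}\ge2$, and use the lags $(\ell,\ell-1)$ with coefficient $\Gamma$. Take $h$ from (8) with $D=0$. Then $b_1=1$, $b_2=1-2/\ell$, and both totals equal $Z\sim\mathrm{Gamma}(2\ell-2)$.

Fix $r\ge0$. Following the cycle in $(r-L,r]$ expresses each $h_t-h_r$ as a difference of two partial sums of centered parcels, one for each color, taken in a fixed order. Such a partial sum equals $ZB_j-j\,\mathbb EZ/\mu_a$. Here $B_j$ is a sum of $j$ out of $\mu_a$ uniform spacings, independent of $Z$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E\max_j|B_j-j/\mu_a|\le C/\sqrt\ell$. Since $\mathbb E|Z-\mathbb EZ|\le\sqrt{2\ell}$, we obtain
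$$\mathbb E\max_{r-\ell<t\le r}h_t\le C\sqrt\ell.\tag{10}$$

Follow the backward path from $T=\ell N_0$ for $N\le N_0$ steps. Its endpoint $t_N$ lies in $[r-N,r]$, where $r=T-N(\ell-1)$. By (8), $h_t\le h_{t+\ell}+2$. Shifting $t_N$ into $(r-\ell,r]$ and using (10) gives $\mathbb Eh_{t_N}\le C\sqrt\ell+2N/\ell$. Summing (9) along the path,
$$\mathbb E\sum_{j<N}\xi_{t_j}\ge N(1-2/\ell)-\mathbb Eh_{t_N}\ge N(1-4/\ell)-C\sqrt\ell.$$

As $\xi\ge-1$, we have $X\ge-1/\varepsilon$. Hence $X_T\ge\sum_{j<N_0}\Gamma^j\xi_{t_j}-\Gamma^{N_0}/\varepsilon$. Applying (6) and letting $N_0\to\infty$,
$$\varepsilon g\ge1-4/\ell-C\varepsilon\sqrt\ell\ge1-C'(1/k+\varepsilon^{2/3}).\qquad∎$$

### Proof of Lemma 8

Starting from zero, consider the smoothed recursion
$$y_t=\beta^{-1}\log\sum_a\exp\big(\beta((A_ay)_t-\Delta_a)\big)+\xi_t.$$
For real $p,p'$,
$$\max\{p,p'\}\le\beta^{-1}\log(e^{\beta p}+e^{\beta p'})\le\max\{p,p'+\eta\}+e^{-\beta\eta}/\beta.$$
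So $y$ is at least the solution of (1) with gap $\Delta$. It exceeds the solution with gap $\Delta-\eta$ by at most $e^{-\beta\eta}/(\beta\varepsilon)$. It remains to show that changing the noise law changes $\mathbb Ey_T$ by at most $C\beta^2/\varepsilon$.

*Derivatives.* Fix $s$, let $\partial=\partial/\partial\xi_s$, and write $(u_t,v_t,w_t)=(\partial y_t,\ \partial^2y_t/\beta,\ \partial^3y_t/\beta^2)$. We claim that this triple lies in the convex set
$$\mathcal K=\{(u,v,w):\ 0\le v\le u-u^2,\ \ |w|\le4(u-u^2)-2v^2\}.$$
It equals $(0,0,0)$ for $t<s$ and $(1,0,0)$ for $t=s$.

For $t>s$, draw $a$ with probability proportional to its term in the sum defining $y_t$, and write $\langle\cdot\rangle$ for the average over $a$. By induction and convexity, $(U,V,W)=((A_au)_t,(A_av)_t,(A_aw)_t)$ lies in $\mathcal K$. With $S=\operatorname{Var}(U)$, differentiation gives
$$u_t=\langle U\rangle,\qquad v_t=\langle V\rangle+S,\qquad w_t=\langle W\rangle+3\operatorname{Cov}(U,V)+\langle(U-u_t)^3\rangle.$$
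Since $u_t-u_t^2=\langle U-U^2\rangle+S$, we get $0\le v_t\le u_t-u_t^2\le1/4$. It follows that $v_t^2\le\langle V^2\rangle-\operatorname{Var}(V)+S/2$. Hence
$$4(u_t-u_t^2)-2v_t^2\ge\langle|W|\rangle+3S+2\operatorname{Var}(V)\ge|w_t|,$$
where we used $3|\operatorname{Cov}(U,V)|\le\frac32(S+\operatorname{Var}(V))$ and $|U-u_t|\le1$. This proves the claim.

*Interpolation.* Let $f(z)$ be $y_T$ with $\xi_s=z$ and the other noises fixed. The claim gives $0\le f''\le\beta f'$ and $|f'''|\le4\beta^2f'$. In particular, $e^{-\beta|z|}f'(0)\le f'(z)\le e^{\beta|z|}f'(0)$. The two laws share their first two moments, so Taylor's formula gives, for small $\beta$,
$$|\mathbb Ef(\xi)-\mathbb Ef(\xi')|\le C_1\beta^2f'(0)\le C\beta^2\,\mathbb Ef'(\zeta),$$
where $\zeta$ follows any mixture of the two laws.

Now draw every noise independently from the mixture with weights $(\theta,1-\theta)$. Then
$$\Big|\frac{d}{d\theta}\mathbb Ey_T\Big|\le C\beta^2\,\mathbb E\sum_{s\le T}\frac{\partial y_T}{\partial\xi_s}\le\frac{C\beta^2}{\varepsilon}.$$
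The last sum is at most $1/\varepsilon$ by induction on $T$, because $1+\Gamma/\varepsilon=1/\varepsilon$. Integrate over $\theta$ and let $T\to\infty$. ∎

### Proof of Theorem 9

First take exponential noise and $k<\infty$. Theorem 6(i) with $\mu=(k,k)$ and Lemma 4 give
$$\limsup_{\Gamma\to1}\varepsilon\Delta\,\mathcal P_{2,k}(\Gamma,\Delta)\le b_1\Delta\le b_1b_2\le1-1/k.$$
For the lags $(k,k-1)$, we have $\mu=(k-1,k)$, and Theorem 6(ii) gives $\varepsilon\Delta P\to b_1b_2-b_1^2$. As $\Delta\to\infty$, necessarily $D\to+\infty$. By Lemma 4, this limit then tends to $1-1/\mu_2=1-1/k$.

For $k=\infty$, Theorem 5 gives $\varepsilon\Delta P\le1$, and the lower bound follows from the finite orders.

For general noise, apply Lemma 8 in both directions, with $\beta=\Delta^{-2/3}$ and $\eta=\Delta^{3/4}$. It places $\varepsilon\mathcal P_{2,k}(\Gamma,\Delta)$ between its exponential-noise values at the gaps $\Delta+\eta$ and $\Delta-\eta$, up to an error $O(\Delta^{-4/3})$ that is uniform in $k$ and $\Gamma$. Since $\eta/\Delta\to0$, the result follows. ∎
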